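\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Expected Residual Bound for Range-Deflated Stochastic Lanczos Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Range-deflated stochastic Lanczos quadrature (DSLQ) estimates a log-determinant after deflating a subspace obtained by sketching the matrix instead of its logarithm. The main theorem of Mbingui, Tambue and Karambal bounds the expected part of the logarithm that a Gaussian sketch misses. Its proof follows the classical analysis of the randomized SVD, which builds an approximant from a pseudoinverse and then quotes the mean of an inverse Wishart matrix. We give a short, self-contained proof that uses neither step. One Gaussian integration by parts shows that, for a sketch with $s$ columns, no eigendirection carries more than a fraction $1/(s-1)$ of the expected residual of the sketched matrix. Applying this to the direction with the largest share gives the theorem, with the same constant. A brief additional argument improves the bound by the rank-dependent factor that Epperly and Webber found for the randomized SVD.
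\end{abstract}
\textbf{Keywords:} Log-determinant, Trace estimation, Randomized range finder, Gaussian integration by parts.

\section{Introduction}
\label{sec:intro}

Gaussian likelihoods and measures of information gain require the quantity $\log\det Q=\tr(\log Q)$ for a symmetric positive definite (SPD) matrix $Q$ that is often too large to factorize. Stochastic Lanczos quadrature \cite{ubaru} estimates this trace from products with $Q$, and Hutch++ \cite{meyer} lowers the variance of such estimates by treating a dominant subspace separately. Mbingui et al.\ \cite{mbingui} combine the two in the DSLQ method, taking the subspace from one block product with a scaled and shifted copy of $Q$. Their main theorem \cite[Theorem~3.2]{mbingui} bounds the expected squared Frobenius norm of the part of the logarithm outside this subspace. Their convergence rate for the estimator is deduced from it.

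\vspace{0.5em}
The proof in \cite{mbingui} adapts the argument of Halko et al.\ \cite[Theorems~9.1 and~10.5]{halko}. A deterministic structural bound controls the residual through the pseudoinverse of a block of the test matrix, and this bound is averaged using the inverse Wishart mean. Persson and Kressner \cite{persson} had used a structural bound of this kind for matrix functions, and Saibaba \cite{saibaba} for individual canonical angles. The same route is taken in the notes of Kireeva and Tropp \cite{kireeva} and in the recent survey of Epperly et al.\ \cite[Section~4.4.1]{survey}, and it is the simplest earlier proof known to us. Epperly and Webber \cite{webber} obtained the optimal constant for the randomized SVD by reducing to a worst-case matrix with two distinct eigenvalues.

\vspace{0.5em}
A second line of work studies the expected projector directly, and it is the closest to ours. Derezi\'nski et al.\ \cite{derezinski} showed that the expected residual projector approximately solves a self-consistent equation, provided that the stable rank exceeds the sketch size by a fixed factor. Derezi\'nski and Rebrova \cite{rebrova} bounded the expected projector in terms of the randomized SVD error, which they then estimated by \cite{halko}. Our Lemma~\ref{lem:share} is a one-sided form of the self-consistent equation, with no error term and no condition on the spectrum. The tool used to prove it is classical: Gaussian integration by parts \cite{stein} was applied to Wishart matrices by Stein and by Haff \cite{haff}, and its use on resolvents is routine in random matrix theory \cite{pastur}. To our knowledge, the inequality of Lemma~\ref{lem:share} and the derivation of residual bounds from it are new.

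\vspace{0.5em}
This paper makes three contributions.
\begin{enumerate}
\item[(i)] We prove that the expected residual of a Gaussian sketch cannot concentrate on one eigendirection. The statement involves no target rank, and its proof is a single integration by parts.
\item[(ii)] We deduce \cite[Theorem~3.2]{mbingui} at full strength in a few lines. The proof needs no structural bound, pseudoinverse or rank argument, and no Wishart or chi-squared distribution.
\item[(iii)] We show that the same inequality gives a stronger bound, which contains the optimal factor of \cite{webber}.
\end{enumerate}
Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:analysis} begins with the complete proof of the main theorem (Lemma~\ref{lem:share} and Theorem~\ref{thm:main}) and then records its consequences for DSLQ. Section~\ref{sec:compare} compares the two proofs and gives the stronger bound.

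\section{Log-determinant estimation using DSLQ}
\label{sec:method}

Let $Q\in\RR^{n\times n}$ be SPD. Choose $0<\alpha\le\lambda_{\min}(Q)$ and put
\[
J=Q/\alpha\succeq I,\qquad E=\log J\succeq0 .
\]
Since $\log\det Q=n\log\alpha+\tr(E)$, the task is to estimate $\tr(E)$.

\subsection{Lanczos quadrature}
For a unit vector $g$, let $T_m$ be the tridiagonal matrix produced by $m$ Lanczos steps on $J$ starting from $g$. The form $g^TEg$ is approximated by $\mathcal I_m(g)=e_1^T\log(T_m)e_1$. This is the Gauss rule for the spectral measure of $J$ at $g$. Its nodes lie between the extreme eigenvalues of $J$, its weights are nonnegative with sum one, and it integrates polynomials of degree at most $2m-1$ exactly \cite{golub}.

\subsection{Projected trace and residual correction}
Fix a shift $\gamma\in\{0,1\}$, and let $S\in\RR^{n\times s}$ have independent standard Gaussian entries. The sketch is
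\begin{equation}\label{eq:sketch}
Y=(J-\gamma I)S .
\end{equation}
Let $a_1,a_2,\dots$ be an orthonormal basis of $\range(Y)$, and let $P$ be the orthogonal projector onto this space. Draw Rademacher vectors $v_1,\dots,v_r$, independent of each other and of $S$, and put $z_j=(I-P)v_j$. The estimator of \cite{mbingui} is
\begin{equation}\label{eq:estimator}
\hat t=\sum_i\mathcal I_m(a_i)+\frac1r\sum_{j=1}^r\|z_j\|_2^2\;\mathcal I_{m'}\bigl(z_j/\|z_j\|_2\bigr),
\end{equation}
where terms with $z_j=0$ are omitted. If $Y$ is rank deficient, a QR factorization may return a basis of a larger space. This can only decrease $\|(I-P)E\|_F$, so the bounds on that quantity remain valid.

\section{Error analysis of DSLQ by integration by parts}
\label{sec:analysis}

Write $J=U\Lambda U^T$, with $U$ orthogonal and eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge1$, and let $s=k+p$ with $1\le k\le n$. As in \cite{mbingui}, the diagonal matrices $\Lambda_1$ and $\Lambda_2$ hold the first $k$ and the last $n-k$ eigenvalues, and $L_1=\log\Lambda_1$, $L_2=\log\Lambda_2$.

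We use the scalar identity
\begin{equation}\label{eq:ibp}
\EE[\xi\,\varphi(\xi)]=c\,\EE[\varphi'(\xi)],\qquad \xi\sim\mathcal N(0,c),
\end{equation}
for smooth $\varphi$ such that $\varphi$ and $\varphi'$ grow at most polynomially. For $c>0$ it is integration by parts against $e^{-\xi^2/(2c)}$, and for $c=0$ both sides vanish.

\begin{lemma}[No direction dominates the residual]\label{lem:share}
Let $Y\in\RR^{n\times s}$ have independent entries $Y_{i\ell}\sim\mathcal N(0,c_i)$, where $c_i\ge0$. Let $P$ be the orthogonal projector onto $\range(Y)$, and put $w_i=\EE(1-P_{ii})$. Then, for every $j$,
\begin{equation}\label{eq:share}
(s-1)\,c_jw_j\le\sum_{i=1}^n c_iw_i .
\end{equation}
\end{lemma}

\begin{proof}
For $\varepsilon>0$ put
\[
R=(I+\varepsilon^{-1}YY^T)^{-1},\qquad H=I-R=\varepsilon^{-1}RYY^T .
\]
Both matrices are symmetric with eigenvalues in $[0,1]$, and $R\to I-P$ as $\varepsilon\to0$. The rule for differentiating an inverse gives
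\[
\frac{\partial R_{ij}}{\partial Y_{i\ell}}=-\varepsilon^{-1}\bigl(R_{ii}(RY)_{j\ell}+R_{ij}(RY)_{i\ell}\bigr).
\]
Expand $\varepsilon H_{jj}=\sum_{i,\ell}Y_{i\ell}\cdot R_{ij}Y_{j\ell}$ and apply \eqref{eq:ibp} to each term in the variable $Y_{i\ell}$. The growth condition holds because $R$ is bounded. We obtain
\begin{align*}
\varepsilon\,\EE H_{jj}
&=\sum_{i,\ell}c_i\,\EE\Bigl[\delta_{ij}R_{jj}+Y_{j\ell}\frac{\partial R_{ij}}{\partial Y_{i\ell}}\Bigr]\\
&=s\,c_j\,\EE R_{jj}-\sum_i c_i\,\EE\bigl[R_{ii}H_{jj}+R_{ij}H_{ij}\bigr].
\end{align*}
Now $H_{jj}\le1$, and $R_{ij}H_{ij}=-R_{ij}^2\le0$ for $i\ne j$. Therefore
\begin{equation}\label{eq:eps}
(s-1)\,c_j\,\EE R_{jj}\le\varepsilon+\sum_i c_i\,\EE R_{ii},
\end{equation}
and \eqref{eq:share} follows by bounded convergence as $\varepsilon\to0$.
\end{proof}

\begin{theorem}[Expected residual; {\cite[Theorem~3.2]{mbingui}}]\label{thm:main}
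If $\lambda_k>\gamma$ and $p\ge2$, then
\begin{align}
\EE\|(I-P)E\|_F^2
&\le\sum_{i>k}\log^2\lambda_i+\frac1{p-1}\sum_{i>k}\sum_{j\le k}\frac{(\lambda_i-\gamma)^2\log^2\lambda_j}{(\lambda_j-\gamma)^2}\label{eq:main}\\
&=\|L_2\|_F^2+\frac{\|\Lambda_2-\gamma I\|_F^2}{p-1}\,\bigl\|(\Lambda_1-\gamma I)^{-1}L_1\bigr\|_F^2 .\notag
\end{align}
\end{theorem}

\begin{proof}
Since $U^TS$ is again standard Gaussian, we may take $U=I$. The sketch \eqref{eq:sketch} is then as in Lemma~\ref{lem:share}, with $c_i=(\lambda_i-\gamma)^2$. As $\|(I-P)e_i\|_2^2=1-P_{ii}$,
\begin{equation}\label{eq:expand}
\EE\|(I-P)E\|_F^2=\sum_i w_i\log^2\lambda_i .
\end{equation}
Let $\mu=\max_j c_jw_j$. The lemma gives $(s-1)\mu\le k\mu+\sum_{i>k}c_iw_i$. Since $s-1-k=p-1$,
\begin{equation}\label{eq:head}
w_j\le\frac{\mu}{c_j}\le\frac1{(p-1)\,c_j}\sum_{i>k}c_iw_i\qquad(j\le k).
\end{equation}
Insert \eqref{eq:head} into \eqref{eq:expand}, and use $w_i\le1$ for $i>k$.
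\end{proof}

The statement in \cite{mbingui} also assumes that the first $k$ rows of $U^TS$ are linearly independent. This holds almost surely, and the proof above does not use it.

The rest of this section shows that the error bounds for DSLQ follow as before. These deductions are essentially those of \cite{mbingui} and are included for completeness.

\begin{proposition}[Bound by the tail of the logarithm]\label{prop:tail}
Let $h_\gamma(x)=\log x/(x-\gamma)$ for $x\ge1$, with $h_1(1)=1$. In the setting of Theorem~\ref{thm:main}, suppose that $h_\gamma$ is nonincreasing on the spectrum of $J$. Then
\[
\EE\|(I-P)E\|_F^2\le\Bigl(1+\frac{k}{p-1}\Bigr)\|L_2\|_F^2 .
\]
The condition on $h_\gamma$ always holds for $\gamma=1$, and it holds for $\gamma=0$ if $\lambda_n\ge e$.
\end{proposition}

\begin{proof}
For $j\le k<i$, the corresponding term of the double sum in \eqref{eq:main} is
\[
(\lambda_i-\gamma)^2h_\gamma(\lambda_j)^2\le(\lambda_i-\gamma)^2h_\gamma(\lambda_i)^2=\log^2\lambda_i .
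\]
Summing gives the bound. The function $h_1$ is the slope of the chord of the concave function $\log$ between $1$ and $x$, so it decreases. Finally, $h_0'(x)=(1-\log x)/x^2\le0$ for $x\ge e$.
\end{proof}

\begin{lemma}[Quadrature error]\label{lem:quad}
Let the spectrum of $J$ lie in $[a,b]$ with $0<a<b$. Put $\kappa=b/a$ and fix $1<\rho<(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Let $M_\rho$ be the maximum modulus of $f(x)=\log\bigl(\frac{b-a}2x+\frac{b+a}2\bigr)$ on the Bernstein ellipse with parameter $\rho$. Then every unit vector $g$ satisfies
\[
|g^TEg-\mathcal I_m(g)|\le\eta_m:=\frac{4M_\rho}{(\rho-1)\rho^{2m-1}} .
\]
\end{lemma}

\begin{proof}
The restriction on $\rho$ keeps the branch cut of $f$ outside the ellipse. A function that is analytic and bounded by $M_\rho$ in the ellipse is uniformly within $2M_\rho\rho^{-d}/(\rho-1)$ of a polynomial of degree at most $d$ on $[-1,1]$ \cite[Theorem~8.2]{trefethen}. Take $d=2m-1$. The spectral measure and its Gauss rule are probability measures that agree on this polynomial, so the error is at most twice the distance.
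\end{proof}

\begin{corollary}[Total error of DSLQ]\label{cor:total}
In the setting of Theorem~\ref{thm:main}, let $\mathcal B$ be the right-hand side of \eqref{eq:main}, and put $\delta=s\eta_m+n\eta_{m'}$. Then
\[
\EE|\tr(E)-\hat t\,|\le\sqrt{2\mathcal B/r}+\delta .
\]
If Proposition~\ref{prop:tail} applies and $p=k+1$, then $\EE|\tr(E)-\hat t\,|\le\tr(E)/\sqrt{rk}+\delta$.
\end{corollary}

\begin{proof}
Since $\|z_j\|_2^2\le n$, Lemma~\ref{lem:quad} shows that replacing each quadrature in \eqref{eq:estimator} by the exact quadratic form changes $\hat t$ by at most $\delta$. Put $F=(I-P)E(I-P)$. Given $P$, the resulting estimator has mean $\tr(PEP)+\tr(F)=\tr(E)$ and variance
\[
\frac2r\sum_{i\ne j}F_{ij}^2\le\frac2r\|F\|_F^2\le\frac2r\|(I-P)E\|_F^2 .
\]
Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality give the first bound. For the second, the proof of Proposition~\ref{prop:tail} gives $\mathcal B\le2\|L_2\|_F^2$, and
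\[
\|L_2\|_F^2\le\frac{\tr(L_1)}{k}\,\tr(L_2)\le\frac{\tr(E)^2}{4k}.\qedhere
\]
\end{proof}

\begin{remark}[Other functions and shifts]\label{rem:general}
The logarithm enters the proof of Theorem~\ref{thm:main} only through the weights in \eqref{eq:expand}. The same proof bounds the residual of $\psi(J)$ under the sketch $\phi(J)S$, for any real functions $\psi$ and $\phi$ with $\phi(\lambda_j)\ne0$ for $j\le k$. The choice $\psi=\phi$, together with a singular value decomposition, gives the mean-square bound behind \cite[Theorem~10.5]{halko} for every real matrix.
\end{remark}

\section{Comparison with the classical proof and sharpness}
\label{sec:compare}

\subsection{What each proof requires}
Let $S_1$ consist of the first $k$ rows of $U^TS$. The argument of \cite{halko,mbingui} has four steps.
\begin{enumerate}
\item[(a)] Check that $S_1$ has full row rank almost surely.
\item[(b)] Use $S_1^\dagger$ to construct an approximant inside $\range(Y)$, and bound its error block by block.
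\item[(c)] Condition on $S_1$ and average over the other rows.
\item[(d)] Invoke the inverse Wishart mean $\EE(S_1S_1^T)^{-1}=I/(p-1)$.
\end{enumerate}
The constant comes from step (d), which \cite{mbingui} quotes without proof. The usual proof of (d) expresses a diagonal entry of the inverse through a Schur complement, identifies a $\chi^2_{p+1}$ law, and evaluates a negative moment. Carrying out (b) one column at a time lightens the notation, but it keeps the approximant, the conditioning and the negative moment.

None of the four steps occurs in our proof. It differentiates one bounded matrix inverse, and the constant comes from the subtraction $(s-1)-k$. Moreover, this calculation is no more than what a proof of (d) alone by integration by parts, in the manner of \cite{haff}, would involve. Indeed, for $Y=S_1$ the numbers $\EE R_{jj}$ are all equal, and \eqref{eq:eps} becomes
\[
\EE\bigl[(S_1S_1^T+\varepsilon I)^{-1}\bigr]_{jj}\le\frac1{p-1}.
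\]
As $\varepsilon\to0$, this is the part of (d) that the classical proof needs. Performing the calculation on the whole sketch instead of on $S_1$ makes (a)--(c) unnecessary.

The structural bound (b) remains useful for tail estimates and non-Gaussian sketches. These lie outside Theorem~\ref{thm:main}, and our argument does not address them.

\subsection{A sharper bound}
The proof of Theorem~\ref{thm:main} ends with the crude estimate $w_i\le1$. Using the dimension of the sketch at that point improves the result.

\begin{proposition}[Rank-dependent improvement]\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that $N=\rank(J-\gamma I)\ge s$. Then \eqref{eq:main} holds with its right-hand side multiplied by $(N-s)/(N-k)$.
\end{proposition}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}, so that $c_1\ge\dots\ge c_N>0$. An index $i>N$ has $\lambda_i=\gamma=1$. It gives a zero row of $Y$ and contributes nothing to \eqref{eq:main}, \eqref{eq:expand} or \eqref{eq:head}. Since $\rank(Y)=s$ almost surely, $\sum_{i\le N}w_i=N-s$.

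Let $g_1^T,\dots,g_n^T$ be the rows of $S$. For $i\le N$,
\[
1-P_{ii}=\min_{z\in\RR^s}\bigl\|e_i-c_i^{-1/2}Yz\bigr\|_2^2
=\min_{z\in\RR^s}\Bigl\{(1-g_i^Tz)^2+\sum_{\ell\ne i}\frac{c_\ell}{c_i}(g_\ell^Tz)^2\Bigr\}.
\]
Let $i<j\le N$, and exchange $g_i$ and $g_j$ in the formula for $1-P_{jj}$. This preserves its law, and it produces the formula for $1-P_{ii}$ with every coefficient at least as large. Hence $w_1\le\dots\le w_N$. For any $b_{k+1}\ge\dots\ge b_N\ge0$, Chebyshev's inequality for oppositely ordered sequences now gives
\[
\sum_{i=k+1}^Nb_iw_i\le\frac1{N-k}\Bigl(\sum_{i=k+1}^Nw_i\Bigr)\Bigl(\sum_{i=k+1}^Nb_i\Bigr)\le\frac{N-s}{N-k}\sum_{i=k+1}^Nb_i .
\]
Apply this with $b_i=\log^2\lambda_i$ in \eqref{eq:expand} and with $b_i=c_i$ in \eqref{eq:head}.
\end{proof}

\begin{remark}
With the weights $c_i$ in place of $\log^2\lambda_i$, the same proof gives
\[
\sum_ic_iw_i\le\frac{N-s}{N-k}\Bigl(1+\frac k{p-1}\Bigr)\sum_{i>k}c_i .
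\]
This is the real case of the randomized SVD bound of Epperly and Webber \cite[Theorem~3.2]{webber}, for a matrix with squared singular values $c_i$. They show that its constant is optimal \cite[Theorem~3.3]{webber}. Thus the terms discarded in Lemma~\ref{lem:share} cost nothing in the worst case.
\end{remark}

\section{Conclusion}
The expected residual bound for DSLQ follows from one property of a Gaussian sketch with $s$ columns: each eigendirection holds at most a fraction $1/(s-1)$ of the expected residual of the sketched matrix. This property takes one integration by parts to prove, and it replaces both the structural bound and the inverse Wishart mean. It also yields the classical and the optimal mean-square Frobenius bounds for the real randomized SVD.

\end{document}
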